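# THE PRICE OF A FIXED CLOCK: UNIT-STRENGTH DELTA MEMORY BEYOND ITS DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillatory Delta Networks can store $d$ values under one key in a state of dimension $d$. For $N>d$ values, a rank argument shows that worst-item error $E$ requires $d\ge(1-E)N$. We determine how closely this limit can be approached in the same model: an initially empty memory, one pass of unit-strength writes, no decay, and matched queries. Fix $E\in(0,1]$ and let $N\to\infty$. With freely designed addresses, the least dimension is $(1-E)N+\Theta(\log N)$. For rational $E$, one repeated key does equally well if its write times can be chosen without restriction. With one key and evenly spaced writes, as under a rotary position clock, the least dimension over all spectra is $(1-E)N+Ne^{-\Theta(\sqrt{\log N})}$. Thus one key reaches the limit to first order at every fixed load, but the overhead depends sharply on the clock. Near-optimal addresses must also be highly correlated: their participation ratio is at most a constant times the overhead.

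## 1 INTRODUCTION

A delta-rule memory writes a value by correcting its current prediction at the incoming key (Schlag et al., 2021). A repeated key therefore erases its own history. Oscillatory Delta Networks (ODN; Anonymous, 2027) avoid this by rotating the state between writes, so that an address records when it was used. That paper proves that one key can generate $d$ orthonormal addresses (its Proposition 3). It also proves that $N$ associations incur worst-item error at least $1-d/N$ (its Proposition 4).

The two results meet only at $N=d$, where a fixed clock is already perfect. They leave open whether the lower bound can be approached under overload, and whether the input-dependent clock of ODN adds any capacity. The obvious construction fails. Cycling through an orthonormal basis gives error two on every overwritten item, which is worse than returning zero.

We answer both questions in the model of those propositions, which has unit-strength writes, no decay, matched queries, and an empty initial state. The target error is fixed and $N\to\infty$.

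- **A stronger dimension limit.** Every address sequence needs $\Omega(\log N)$ dimensions beyond the rank bound. Small overhead also forces a small participation ratio (Section 4.1).
- **Matching constructions.** An overhead of $O(\log N)$ suffices. For rational target errors, one key with chosen write times attains it (Section 4.2).
- **A separation between clocks.** For one key and evenly spaced writes, the optimal overhead is $Ne^{-\Theta(\sqrt{\log N})}$. This is $o(N)$, yet it exceeds $N^{1-\alpha}$ for every $\alpha>0$ (Section 4.3).

## 2 RELATED WORK

**Capacity of linear memories.** Barnfield et al. (2026) and Giorlandino et al. (2026) find thresholds for top-one retrieval with optimized weights, and Lee et al. (2026) treat loads above the threshold. Guo et al. (2026) analyze the converged least-squares memory, whose readout matrix is a projector, and note that a single delta pass behaves differently. For delta writes with arbitrary keys, Hu et al. (2026) show that fewer than $4d/\gamma^2$ items can be retrieved with margin $\gamma$ in their paired-stream test. For the one-pass squared error studied here, the closest results we know are the two ODN propositions above.

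**Kaczmarz sequences.** A unit-strength delta write is a Kaczmarz step. Kwapień & Mycielski (2001) analyze stationary sequences through the analytic function that we call $b$. Haller & Szwarc (2005) characterize convergence through the triangular contraction that we call $B$. We use both objects, but ask a finite extremal question instead of a convergence question.

**Borrowed techniques.** Dragging a vector by slowly turning projections is classical (Aharonov & Vardi, 1980), and Evron et al. (2022) use it to produce worst-case forgetting. Our overlapping blocks follow the idea of spectral tetris (Casazza et al., 2011). The unit-clock lower bound uses a Toeplitz moment inequality of the type in Avram (1988), and a subharmonic comparison in the style of Pichorides (1972). We prove the forms that we need.

## 3 OVERLOADED DELTA MEMORY

### 3.1 Writes, Reads, and Error

We use the setting of Appendix E.1 of the ODN paper, expressed in the frame of the final read. A *code* is a list of unit row vectors $x_0,\dots,x_{N-1}\in\mathbb R^d$. It is indexed by lag, so $x_0$ is the newest address. Starting from $S=0$, the memory performs

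$$S\leftarrow S+x_\ell^\top(v_\ell-x_\ell S),\qquad \ell=N-1,\dots,0 .$$

The values are independent of the code and satisfy $\mathbb E\langle v_\ell,v_m\rangle=\delta_{\ell m}$. The error of item $\ell$ is

$$\mathrm{err}_\ell=\mathbb E\|x_\ell S-v_\ell\|^2 .$$

The zero readout has error one. A code *meets target $E$* if $\mathrm{err}_\ell\le E$ for every $\ell$. Its *overhead* is

$$h=d-(1-E)N .$$

The ODN dimension limit says that $h\ge0$. Writing $G$ for the Gram matrix of the code, its participation ratio is $\mathrm{PR}=N^2/\|G\|_F^2$.

### 3.2 Three Address Families

Suppose all writes of ODN-SO(2) share one key. Let $\eta_\nu\ge0$ be its oscillator energies, which sum to one, and let $\omega_\nu$ be the frequencies. If the writes have internal ages $a_0<a_1<\cdots$, then

$$G_{\ell m}=\sum_{\nu=1}^{d/2}\eta_\nu\cos\big(\omega_\nu(a_\ell-a_m)\big).\tag{1}$$

We minimize the overhead over three families of codes that meet the target:

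- $h_{\rm free}(N,E)$ allows all codes.
- $h_{\rm clock}(N,E)$ requires Equation 1, with arbitrary ages.
- $h_{\rm unit}(N,E)$ requires Equation 1 with $a_\ell=\ell$.

All parameters may depend on $N$ and $E$. Clearly $h_{\rm free}\le h_{\rm clock}\le h_{\rm unit}$.

## 4 DIMENSION OVERHEAD AND THE CLOCK

Throughout, $E\in(0,1]$ is fixed, and "large $N$" may depend on $E$. The proofs are in the appendices.

### 4.1 Every Code Pays a Logarithm

**Theorem 1 (overhead and correlation).** *Every code that meets target $E$ has $\mathrm{PR}\le400h/E^6$. For large $N$, it also has $h\ge(E^2/1000)\log N$.*

Near the limit, a constant fraction of the address energy lies in $O(h)$ directions. The final state must be almost zero along these directions, since many queries read them. Keeping it so has a cost at every scale of the Gram spectrum.

Decorrelation is therefore the wrong objective for an overloaded memory in this model. For $E<1$, a tight frame has $\mathrm{PR}=d$ and pays a linear overhead. By the next theorem, an optimal code has $d=\Theta(N)$ but $\mathrm{PR}=O(\log N)$.

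### 4.2 A Logarithm Suffices

**Theorem 2 (matching constructions).** *We have $h_{\rm free}(N,E)=O_E(\log N)$. If $E$ is rational, then also $h_{\rm clock}(N,E)=O_E(\log N)$, and any frequencies that are linearly independent over $\mathbb Q$ can be used. For every $E$, $h_{\rm clock}(N,E)=O(\sqrt{N\log N})$.*

The main component is a buffer of dimension $O(\log N)$ that absorbs $N$ writes and keeps every error below one. An orthogonal block transform sends a fraction $E$ of each item to buffers and stores the rest exactly.

### 4.3 A Unit Clock Pays an Almost Linear Overhead

**Theorem 3 (the price of a fixed clock).** *There are absolute constants $c,C>0$ such that, for large $N$,*

$$Ne^{-C\sqrt{\log N}}\le h_{\rm unit}(N,E)\le Ne^{-c\sqrt{\log N}} .$$

The exponent has a simple informal explanation. To reach overhead $\varepsilon N$, a stationary code must discard part of the frequency content of the value sequence. While a band is being discarded, queries read unrelated values from it. This lasts until the lag has grown by a power of $1/\varepsilon$, and the extra error must be offset by bands not yet discarded. Each stage can therefore discard only a constant fraction of what remains. There are about $\log(1/\varepsilon)$ stages, so $\log N\asymp\log^2(1/\varepsilon)$.

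At $E=1$, the theorems give an exponential separation in the number of items. With one key and dimension $d$, the longest code in which no item does worse than the zero readout has length

$$e^{\Theta(d)}\ \text{ with a chosen clock},\qquad d\,e^{\Theta(\sqrt{\log d})}\ \text{ with a unit clock}.$$

## 5 CONCLUSION

For unit-strength writes into an empty memory, the ODN dimension limit is correct to first order at every fixed load, even with one key. Its second-order term separates a chosen clock from a fixed one.

The results concern designed codes, and the constants are too large to predict behavior at current head sizes. We do not bound the ages or the precision needed by the chosen clock. We also leave open whether $h_{\rm clock}=O_E(\log N)$ for irrational $E$. Finally, the write strength matters. If $d$ divides $N$, cycling through a basis with gate $1/k$ on the $k$th cycle attains $1-d/N$ exactly.

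## A NOTATION AND ERROR IDENTITIES

Matrix norms are operator norms unless marked. The letter $C$ denotes absolute constants. Integrals over circles use normalized arc length.

**Readout coefficients.** For a query $y$, set $y_0=y$ and

$$c_m(y)=\langle y_m,x_m\rangle,\qquad y_{m+1}=y_m-c_m(y)x_m .$$

Unrolling the writes from newest to oldest gives $yS=\sum_mc_m(y)v_m$. By Pythagoras,

$$\|c(y)\|^2=\|y\|^2-\|y_N\|^2 .\tag{2}$$

Let $X$ stack the addresses, and let $T$ be the upper triangle of $G$, including the diagonal. The recursion says that $c(y)T=yX^\top$. Put $A=T^{-1}$. The matrix with rows $c(x_\ell)$ is then $R=GA$, and

$$\mathrm{err}_\ell=\|(R-I)_{\ell,:}\|^2=1-2R_{\ell\ell}+\|c(x_\ell)\|^2\le4 .\tag{3}$$

The errors depend only on $G$, and continuously so. Deleting the oldest writes truncates the remaining rows, so it cannot increase their errors.

**The triangular contraction.** Put $B=I-A$. Since $G=T+T^\top-I$,

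$$K:=I-B^\top B=A+A^\top-A^\top A=A^\top GA\succeq0 .\tag{4}$$

Hence $\|B\|\le1$, $\|A\|\le2$, and $\operatorname{tr}K\le\operatorname{rank}K\le d$.

**Distance from least squares.** Let $P$ project onto the column space of $G$. Since $PR=R$, we have $\|R-I\|_F^2=\|R-P\|_F^2+N-\operatorname{rank}G$. A code that meets target $E$ therefore satisfies

$$\|R-P\|_F^2\le h .\tag{5}$$

**Stationary codes.** Suppose $G_{\ell m}=\mu_{|\ell-m|}$, where $\mu_k$ are the Fourier coefficients of a symmetric probability measure on the circle. This includes all unit-clock codes. Define

$$F(z)=\sum_{k\ge0}\mu_kz^k,\qquad f=F-1,\qquad f_\ell(z)=\sum_{k=1}^{\ell}\mu_kz^k,\qquad b=1-\frac1F .$$

The function $2\operatorname{Re}F-1$ is the Poisson integral of the measure. So $|b|<1$ in the open disk, and $b(0)=0$. The matrices $T,A,B$ are upper triangular Toeplitz with symbols $F,1-b,b$.

Because $R-I=(T^\top-I)A$, row $\ell$ of $R-I$ consists of the first $N$ coefficients of

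$$e_\ell(z)=z^\ell f_\ell(1/z)\,(1-b(z)).\tag{6}$$

Applying Equation 3 at arbitrarily large lengths gives $\|e_\ell\|_{H^2}^2\le4$ for all $\ell$. If the measure has a smooth density, it follows that

$$\mathrm{err}_\ell\le\int|f_\ell/F|^2\le4 .\tag{7}$$

## B PROOF OF THEOREM 1

If $d\ge(1-E/2)N$, then $h\ge EN/2$, and both claims follow, using $\mathrm{PR}\le N$. Assume otherwise.

Take a singular value decomposition $X=\sum_a\sqrt{\gamma_a}\,w_au_a$, with $\gamma_a>0$, columns $w_a$, and rows $u_a$. Put $\theta=1+E/2$, $H=\{a:\gamma_a>\theta\}$, and $s=|H|$. Since $\sum_a\gamma_a=N$,

$$\sum_{a\in H}\gamma_a\ge N-\theta d\ge E^2N/4 .\tag{8}$$

**Few eigenvalues are large.** We have $w_a^\top R=\sqrt{\gamma_a}\,c(u_a)$. Let $p_a$ be the squared norm of this row. Equation 5 gives

$$\sum_{a\in H}p_a\le(\sqrt s+\sqrt h)^2 .$$

Let $\Pi_{ab}=\langle y_N,u_b\rangle$ for the query $y=u_a$. The matrix $\Pi$ is a contraction, so $\sum_a\Pi_{ab}^2\le1$. By Equation 2, $\sum_b\Pi_{ab}^2=1-p_a/\gamma_a$. From $y_N=y-c(y)X$ we get

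$$w_a^\top(P-R)w_b=\sqrt{\gamma_a/\gamma_b}\;\Pi_{ab}.$$

Put $L_a=\max\{0,\log(\gamma_a/\theta)\}$. For $a\in H$ and any $b$, we have $\gamma_a/\gamma_b\ge1+L_a-L_b$ and $(1+L_a)/\gamma_a\le1/\theta$. Therefore

$$h\ge\sum_{a\in H}\sum_b(1+L_a-L_b)\Pi_{ab}^2\ge\sum_{a\in H}\Big[(1+L_a)\Big(1-\frac{p_a}{\gamma_a}\Big)-L_a\Big]\ge s-\frac{(\sqrt s+\sqrt h)^2}{\theta}.$$

This gives $\theta(\sqrt s-\sqrt h)\le\sqrt s+\sqrt h$, and so

$$s\le25h/E^2,\qquad\sum_{a\in H}p_a\le36h/E^2 .\tag{9}$$

By Equation 8 and Cauchy–Schwarz, $\|G\|_F^2\ge E^4N^2/(16s)$. The bound on $\mathrm{PR}$ follows.

**Every scale has a cost.** For $\sqrt N\le t<\gamma_{\max}$, define

$$U(t)=t^{-2}\sum_{\gamma_a\le t}\gamma_a^2,\qquad V(t)=t\sum_{\gamma_a>t}\frac{p_a}{\gamma_a}.$$

Let $x_\ell^+$ be the projection of $x_\ell$ onto the span of the $u_a$ with $\gamma_a>t$. Let $G^+$ be the Gram matrix of these projections. A subscript $n$ denotes a leading $n\times n$ block.

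The norm $\|G_n^+\|_F=\|\sum_{\ell<n}x_\ell^{+\top}x_\ell^+\|_F$ grows by at most one per step, and it exceeds $t$ at $n=N$. Choose $n$ for which it lies in $[t,2t]$. Then $\|T_n\|\le\|G_n\|_F\le t(2+\sqrt U)$. Using $c(u_a)T=u_aX^\top$,

$$t\le\operatorname{tr}G_n^+\le\|T_n\|^2\sum_{\gamma_a>t}\|c(u_a)\|^2\le t\,(2+\sqrt U)^2\,V .$$

Hence $U(t)+V(t)\ge1/9$.

Integrate against $dt/t$ over $[\sqrt N,\gamma_{\max}]$. The integral of $U$ is at most

$$\sum_a\frac{\gamma_a^2}{2\max(\gamma_a^2,N)}\le \frac s2+1.$$

For $N\ge3$, the integral of $V$ is at most $\sum_{a\in H}p_a$. With Equation 9,

$$\tfrac19\log\big(\gamma_{\max}/\sqrt N\big)\le1+49h/E^2 ,$$

which also holds trivially if $\gamma_{\max}\le\sqrt N$.

Equations 8 and 9 give $\gamma_{\max}\ge E^4N/(100h)$. If $h\le\log N$, the left side is therefore at least $(1/18-o(1))\log N$. Since $18\cdot49<1000$, the theorem follows. ∎

## C PROOF OF THEOREM 2

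### C.1 Flat Codes and Mixing

Call a code *flat* if, for some energies $\eta_\nu$ and arbitrary phases $\phi_{\ell\nu}$,

$$G_{\ell m}=\sum_{\nu\le d/2}\eta_\nu\cos(\phi_{\ell\nu}-\phi_{m\nu}).$$

Suppose the frequencies are linearly independent over $\mathbb Q$. By Kronecker's theorem, $\{(\omega_\nu a)_\nu:a>a'\}$ is dense in the torus for every $a'$. Equation 1 with increasing ages can then approximate any flat Gram matrix. So any flat code with all errors strictly below $E$ yields a one-key code of the same dimension that meets target $E$.

For $1\le\nu\le n$, define

$$Q_\nu(i,j)=\frac1n\cos\frac{(2\nu-1)\pi(i-j)}{2n},\qquad0\le i,j<2n .$$

These are the odd harmonics of the ODN construction. By discrete Fourier orthogonality, they are mutually orthogonal projectors that sum to $I$. In particular, an orthonormal code of length $M$ is flat in dimension at most $M+1$.

**Lemma 1 (mixing).** *Given $n$ flat codes of length $M$ and dimensions $d_\nu$, there is a flat code of length $2nM$ and dimension $2\sum_\nu d_\nu$ with the following property. Every item in its $k$th block of $2n$ items has error $\frac1n\sum_\nu\mathrm{err}_k^{(\nu)}$.*

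*Proof.* Take $G=\sum_\nu G^{(\nu)}\otimes Q_\nu$. The product formula for cosines shows that $G$ is flat in the stated dimension. Its diagonal blocks are identities, so $T=\sum_\nu T^{(\nu)}\otimes Q_\nu$. Hence $R-I=\sum_\nu(R^{(\nu)}-I)\otimes Q_\nu$. Now read off the diagonal of $(R-I)(R-I)^\top$. ∎

### C.2 A Logarithmic Buffer

**Lemma 2 (buffer).** *For every $M$, there is a flat code of length $M$ and dimension at most $C\log(M+1)$ in which every error is strictly below one.*

*Proof.* Divide the lags, in increasing order, into epochs $t=0,1,\dots$ of lengths $M_t=80\cdot2^t$. We build two tracks. One *moves* in even epochs and *rests* in odd epochs, and the other does the opposite. All named vectors within a track are orthonormal.

- Move number $j\ge0$, if it falls in epoch $t$, has addresses $\cos(i\delta)u_j+\sin(i\delta)u_{j+1}$ for $0\le i<M_t$, where $\delta=\pi/(2(M_t-1))$.
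- A rest in epoch $0$ or $1$ consists of fresh basis vectors. These items have error zero.
- A rest in epoch $t\ge2$ consists of 80 runs of length $n=2^t$. Let $u$ be the endpoint of the preceding move. Each run takes a fresh vector $g$ and has addresses $\cos\psi\,u+(-1)^i\sin\psi\,g$ for $0\le i<n$, where $\sin^2\psi=1/(4n)=20/M_t$.

*Moves.* The query $u_{j+1}$ is unchanged until move $j$. There its coefficients are $0$ at $i=0$ and $\sin\delta\cos^{i-1}\delta$ at $i\ge1$. It leaves the move as a multiple of $u_j$, which is orthogonal to all addresses at larger lags. So $c(u_{j+1})$ is nonnegative and supported on move $j$, with

$$\|c(u_{j+1})\|^2\le(M_t-1)\delta^2\le3/M_t .$$

The vector $c(u_0)$ is the indicator of the first item of move $0$.

Every item of move $0$ thus has $R_{\ell\ell}>0$, and so has error below two by Equations 2 and 3. An item of a move in epoch $t\ge2$ has $R_{\ell\ell}\ge0$. Its error is at most $1+3/M_{t-2}=1+12/M_t$.

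*Rests.* Let $t\ge2$. The query $g$ is unchanged until its run. There its coefficients are $c_0=\sin\psi$ and, for $1\le i<n$,

$$(-1)^ic_i=\cos\psi\,\sin2\psi\,\cos^{i-1}2\psi\ \ge\ 2\sin\psi\,\Big(1-\frac1{2n}\Big)^i\ \ge\ \sin\psi .$$

The supports of $c(u)$ and $c(g)$ are disjoint, and $\|c(g)\|\le1$. Each item of the run therefore has $R_{\ell\ell}\ge\sin^2\psi$ and $\|c(x_\ell)\|^2\le6/M_t+\sin^2\psi$. Its error is at most $1-14/M_t$.

At every lag, the errors of the two tracks thus sum to less than two.

*Flatness.* Enough epochs to cover $M$ lags use $O(\log(M+1))$ basis vectors per track. Join two basis vectors if they occur in one address. This graph is a forest, so it has a proper two-coloring.

Take a Sylvester Hadamard matrix whose order $m$ is the least power of two that is at least the number of vertices. Send the vertices to distinct normalized rows, and multiply one color class by $\mathrm i$. This is a real isometry into $\mathbb C^m$. Every coordinate of every address then has modulus $m^{-1/2}$, so each track is flat. Mix the two tracks by Lemma 1 and truncate. ∎

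### C.3 One Key

Let $E=a/n$ and $M=\lceil N/(2n)\rceil$. Mix $a$ buffers with $n-a$ orthonormal codes, all of length $M$, and truncate to length $N$. Every error is strictly below $E$. The dimension is at most

$$2(n-a)(M+1)+Ca\log(M+1)\le(1-E)N+Cn\log N .$$

This proves the claim for rational $E$. For general $E$, take $n=\lceil\sqrt{N/\log N}\rceil$ and $a=\lfloor nE\rfloor$. The overhead is then at most $N/n+Cn\log N$.

### C.4 Free Addresses

It remains to treat arbitrary $E\in(0,1)$. Fix $n$ with $1\le nE\le n-1$. Put $M=\lceil N/n\rceil$, and take blocks $0,\dots,M$ of $n$ coordinates each.

Set $\alpha_{-1}=1$. For $0\le k<M$, choose $m_k\in\{0,\dots,n-2\}$ and $\alpha_k\in[0,1]$ with

$$(1-\alpha_{k-1})+m_k+\alpha_k=nE .$$

At stage $k$, select $m_k$ interior coordinate vectors of block $k$. Also select the vector with entry $\sqrt{\alpha_k}$ at the last position of block $k$ and entry $\sqrt{1-\alpha_k}$ at the first position of block $k+1$.

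The selected vectors are orthonormal, and their projector has trace $nE$ on each block $k<M$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. After a rotation within each block, the projector therefore has diagonal $E$ on the first $nM$ coordinates.

Group the vectors by the parity of their stage and by their position within it. This gives at most $2n$ classes. Within a class, the supports are disjoint and ordered. Let $O_\nu$ have class $\nu$ as its columns, in order, and let $G^{(\nu)}$ be the Gram matrix of a buffer of matching length. Define

$$G=I+\sum_\nu O_\nu(G^{(\nu)}-I)O_\nu^\top .$$

This matrix is positive semidefinite with unit diagonal. At least $EnM$ vectors were selected, so its rank is at most $(1-E)N+2n+Cn\log N$.

The ordering of the supports gives $T=I+\sum_\nu O_\nu(T^{(\nu)}-I)O_\nu^\top$. Hence $R-I=\sum_\nu O_\nu(R^{(\nu)}-I)O_\nu^\top$. Each row of $O_\nu$ has at most one nonzero entry. For $\ell<N$, it follows that $\mathrm{err}_\ell\le\sum_\nu(O_\nu O_\nu^\top)_{\ell\ell}=E$. Truncating to length $N$ completes the proof. ∎

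## D PROOF OF THE LOWER BOUND IN THEOREM 3

Let $L=\exp(C_0\sqrt{\log N})$, where $C_0$ is fixed at the end. Set

$$\xi=L^{-14},\qquad n=\lceil\xi^4N\rceil,\qquad r_*=1-\frac1{\xi^3N},\qquad\rho=1-\frac1{\xi^2N}.$$

Suppose a unit-clock code meets target $E$ with $h\le\xi^8N$. We derive a contradiction for large $N$.

Write $\int_r$ for the mean over $|z|=r$. Let $\mathsf H[u]$ be the harmonic function in $|z|<\rho$ that equals $u$ on $|z|=\rho$. Define

$$V=\mathsf H[|b|^2]-|b|^2\ge0,\qquad D(r)=\int_rV=\int_\rho|b|^2-\int_r|b|^2 .$$

We show that $D$ falls from about $E$ to about zero on $[0,r_*]$. We then show that it cannot fall so quickly.

### D.1 The Longest Scale

**Lemma 3.** *We have $\int_\rho|b|^2\ge E-C\xi$, $\ D(r_*)\le C\xi$, and $\int_\rho(|b|-|b|^2)\le C\sqrt\xi$.*

*Proof.* Put $|Y|_2=\|Y\|_F/\sqrt N$, and write $Y\approx Z$ for $|Y-Z|_2\le C\xi^4$. This relation is preserved by multiplication by $A$, $A^\top$, $P$, or $K$.

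Equation 5 gives $GA\approx P$. Reversing the coordinates fixes $G$ and $P$ and exchanges $A$ with $A^\top$. Together with transposition, this gives

$$GA\approx GA^\top\approx AG\approx A^\top G\approx P .$$

Hence $K=A^\top GA\approx A^\top P$ and $K\approx PA\approx AGA\approx AP$. The reversal of $K$ is $K'=AGA^\top\approx AP$, so $K'\approx K$.

Also $K\approx KP$, and $A^\top AP=A^\top(AP)P\approx(A^\top P)(AP)\approx K^2$. By Equation 4,

$$K\approx KP=AP+A^\top P-A^\top AP\approx2K-K^2 .$$

Thus $K\approx K^2$.

Let $b_j$ be the Taylor coefficients of $b$, and put $s_m=\sum_{j\le m}b_j^2\le1$. Then $K_{mm}=1-s_m$ and $K'_{mm}=1-s_{N-1-m}$. Summing the squared differences over $m\le n$ gives

$$s_{N-1-n}-s_n\le C\xi^2 .\tag{10}$$

Consequently $\tau:=N^{-1}\operatorname{tr}B^\top B=s_n+O(\xi^2)$.

Since $n(1-r_*)=O(\xi)$ and $\rho^N\le e^{-1/\xi^2}$, Equation 10 also gives $\int_r|b|^2=s_n+O(\xi)$ for $r_*\le r\le\rho$. Moreover, $\tau\ge1-d/N\ge E-\xi^8$. The first two claims follow.

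Let $B_\rho$ be the upper triangular Toeplitz matrix with symbol $b(\rho z)$. Splitting the sum at $n$ and $N-1-n$,

$$|B-B_\rho|_2^2=\sum_{j<N}(1-j/N)\,b_j^2(1-\rho^j)^2\le C\xi^2 .$$

The contraction $B_\rho$ is a compression of a multiplication operator. So $B_\rho^\top B_\rho$ is dominated by the Toeplitz matrix with symbol $|b(\rho\,\cdot)|^2$. The Frobenius norm is monotone on positive semidefinite matrices, and Parseval gives

$$\int_\rho|b|^4\ge|B_\rho^\top B_\rho|_2^2\ge|I-K|_2^2-C\xi\ge\tau-C\xi\ge\int_\rho|b|^2-C\xi .$$

The third inequality uses $K\approx K^2$. The last claim now follows from Cauchy–Schwarz and $(t-t^2)^2\le t^2-t^4$ on $[0,1]$. ∎

### D.2 The Error Constraint at Shorter Scales

**Lemma 4.** *For $0\le r\le r_*$, we have $\int_r|F|^2V\le4D(r)+C\xi$.*

*Proof.* By Equation 6, $\int_\rho|e_\ell|^2$ is at most $E+4\rho^{2N}$ for $\ell<N$, and at most $4$ for all $\ell$. Thus

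$$(1-r^2)\sum_{\ell\ge0}r^{2\ell}\int_\rho|e_\ell|^2\le E+8\rho^{2N}.\tag{11}$$

For $|\zeta|=1$, expand the square and use $2\max(j,k)=j+k+|j-k|$:

$$\sum_{\ell\ge0}(r\rho)^{2\ell}|f_\ell(\bar\zeta/\rho)|^2=\frac1{1-r^2\rho^2}\sum_{j,k\ge1}\mu_j\mu_k\,r^{j+k}(r\rho)^{|j-k|}\zeta^{k-j}.$$

The double sum is the Poisson integral of $|f(r\,\cdot)|^2$ at $r\rho\zeta$. By symmetry of the Poisson kernel, the left side of Equation 11 equals

$$\frac{1-r^2}{1-r^2\rho^2}\int_r|f(z)|^2\;\mathsf H[|1-b|^2](\rho^2z).$$

Since $1-\rho\le\xi(1-r)$, the prefactor is at least $1-C\xi$. By Harnack's inequality, replacing $\rho^2z$ by $z$ changes the harmonic factor by a ratio $1+O(\xi)$.

Now $\mathsf H[|1-b|^2]=|1-b|^2+V$ and $f\cdot(1-b)=b$. Therefore

$$\int_r|b|^2+\int_r|f|^2V\le E+C\xi .$$

Lemma 3 turns this into $\int_r|f|^2V\le D(r)+C\xi$. Finally, use $|F|^2\le2+2|f|^2$. ∎

### D.3 A Variance Inequality

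Let $w(y)=(1-|y|^2)/|1-y|^2$. This function is harmonic in the disk, and $w(b)=2\operatorname{Re}F-1$.

**Lemma 5.** *Let $|z|<r'<1$, and draw $z'$ from harmonic measure on the circle of radius $r'$ as seen from $z$. Put $x=b(z)$ and $Y=b(z')$. Then*

$$\mathbb E|Y|^2-|x|^2\le C\,\mathbb E\big[|Y|w(Y)\big].$$

*Proof.* Since $\mathbb Ew(Y)=w(x)$,

$$\mathbb E|Y|^2-|x|^2=\mathbb E\big[w(Y)(|1-x|^2-|1-Y|^2)\big]\le3|x|w(x)+2\,\mathbb E\big[|Y|w(Y)\big].$$

It therefore suffices to find a subharmonic function $u$ with

$$\tfrac12|y|w(y)\le u(y)\le e^7|y|w(y),\tag{12}$$

because then $|x|w(x)\le2u(x)\le2\,\mathbb Eu(Y)\le2e^7\,\mathbb E[|Y|w(Y)]$.

Let $v(t)=1-e^7t/8$ for $t\le e^{-7}$, and $v(t)=\frac18\log(1/t)$ for $t\ge e^{-7}$. The values and derivatives match at $e^{-7}$. The function is decreasing and concave in $\log t$, so $u(y)=w(y)-v(|y|)$ is subharmonic. Write $t=|y|$.

For $t\ge e^{-7}$, the upper bound in Equation 12 follows from $u\le w$. For smaller $t$, it follows from $u\le(3+e^7/8)t$ and $w\ge\frac12$.

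Since $w\ge(1-t)/(1+t)$, the lower bound follows from

$$v(t)\le(1-t/2)\frac{1-t}{1+t}.$$

For $t\le1/20$, the right side is at least $1-5t/2\ge v(t)$. For $t\ge1/20$, combine $\log(1/t)\le(1-t)/\sqrt t$ with $(1+t)/(1-t/2)\le1+3t\le8\sqrt t$. ∎

### D.4 Propagation Across Scales

**Lemma 6.** *There is an absolute constant $C_1\ge2$ such that, whenever $0\le r<r'\le r_*$ and $1-r\le L(1-r')$,*

$$D(r)\le C_1\big(D(r')+1/L\big).$$

*Proof.* Draw $z$ with modulus $r$ and uniform argument, and then draw $z'$ as in Lemma 5. The point $z'$ is uniform on its circle and independent of the angle between the two points.

Let $\Omega$ be the event $|F(z)|\le3$. By Lemma 4,

$$\mathbb E[V(z);\Omega^c]\le\tfrac49D(r)+C\xi .$$

We also have $V(z)=\mathbb E[V(z')+|Y|^2\mid z]-|x|^2$. Lemma 5 then gives

$$\tfrac59D(r)\le D(r')+C\,\mathbb E\big[|Y|w(Y);\Omega\big]+C\xi .\tag{13}$$

Call the pair *far* if its angle exceeds $L(1-r)$. The Poisson kernel at radius $r/r'$ and angle $\vartheta$ is at most $C(1-r)/\vartheta^2$. So the pair is far with probability at most $C/L$. By independence and $\mathbb Ew(Y)=1$, far pairs contribute at most $C/L$ to the expectation in Equation 13.

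For all other pairs, $|1-\bar zz'|\le(L+3)(1-r)$. The Schwarz–Pick lemma gives

$$\frac{w(x)w(Y)}{|F(z')+\overline{F(z)}-1|^2}=\frac{(1-|x|^2)(1-|Y|^2)}{|1-\bar xY|^2}\ge\frac{(1-r^2)(1-r'^2)}{|1-\bar zz'|^2}\ge\frac1{L(L+3)^2}.$$

On $\Omega$ we have $w(x)\le5$, and always $w(Y)\le2|F(z')|$. Hence $|F(z')|\le CL^3$ for these pairs on $\Omega$.

Put $k=\mathsf H[|b|-|b|^2]\ge0$. Subharmonicity of $|b|$ gives $|b|-|b|^2\le V+k$. Therefore

$$|Y|w(Y)\le2|F(z')|^2\big(V(z')+k(z')\big).$$

By Lemmas 3 and 4, these pairs contribute at most $8D(r')+C\xi+CL^6\sqrt\xi$. Since $\sqrt\xi=L^{-7}$, Equation 13 proves the lemma. ∎

**Completion.** Apply Lemma 6 along the radii $r_j=\min(1-L^{-j},r_*)$. They reach $r_*$ within $j_*=\lceil\log N/\log L\rceil$ steps. Choose $C_0=\sqrt{2\log C_1}$, so that $C_1^{j_*}\le C_1\sqrt L$. By Lemma 3,

$$E-C\xi\le D(0)\le C_1^{j_*}\big(D(r_*)+2/L\big)\le3C_1/\sqrt L .$$

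This fails for large $N$. Hence $h_{\rm unit}>\xi^8N=Ne^{-112C_0\sqrt{\log N}}$. ∎

## E PROOF OF THE UPPER BOUND IN THEOREM 3

Let $\varepsilon=e^{-c_0\sqrt{\log N}}$ for a small absolute constant $c_0$, and let $q=E-\varepsilon$. We first design a smooth spectral density and then sample it.

### E.1 A Spectrum That Forgets in Stages

Put $J=\lceil16\log(1/\varepsilon)\rceil$ and $\alpha_j=\frac q{16}(\frac{15}{16})^{j-1}$ for $1\le j\le J$. For large $N$,

$$\alpha_j\ge\varepsilon^2,\qquad q-\varepsilon\le\sum_{j\le J}\alpha_j\le q,\qquad\sum_{i<j}\alpha_i+16\alpha_j=q .\tag{14}$$

Choose disjoint sets $I_j$ of measure $\alpha_j$, each a symmetric pair of arcs. Let $\chi_j$ be a smooth even function with values in $[0,1]$. It is supported in $I_j$ and equals one on two subarcs of total measure $\alpha_j-\varepsilon^5$. Let $\phi\ge0$ be smooth and even, with mean one and support in an arc of measure $\varepsilon$.

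Construct these functions by rescaling fixed smooth profiles. Then $\sum_k|\hat\phi(k)|\le C/\varepsilon$, and

$$\sum_k(1+|k|)^{10}|\hat u(k)|\le M:=\lceil\varepsilon^{-60}\rceil\qquad\text{for }u=\phi,\chi_1,\dots,\chi_J .\tag{15}$$

Set $n_j=M^{5j}$ and $\psi(\vartheta)=\sum_{k\ge1}\hat\phi(k)e^{\mathrm ik\vartheta}$. Define

$$g_j(\vartheta)=\chi_j(\vartheta)\psi(n_j\vartheta),\qquad F^\circ=1+\sum_jg_j,$$

$$W=2\operatorname{Re}F^\circ-1=1+\sum_j\chi_j(\vartheta)\big(\phi(n_j\vartheta)-1\big).$$

The supports of the $\chi_j$ are disjoint, so $W\ge0$. Hence $|F^\circ|\ge\frac12$ and $|F^\circ-1|\le|F^\circ|$.

The density $W$ vanishes wherever $\chi_j=1$ and $\phi(n_j\vartheta)=0$. By Equation 14, its support lies in $O(n_J)$ arcs of total measure at most $1-E+4\varepsilon$.

### E.2 The Error at Every Lag

**Lemma 7.** *The stationary code with spectral density $W/\hat W(0)$ has $\mathrm{err}_\ell\le q+C\varepsilon^3$ at every lag.*

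*Proof.* In $g_j$, truncate the Fourier series of $\chi_j$ and $\psi$ at degree $M$. By Equation 15, this changes the coefficients of $g_j$ by at most $2M^{-8}$ in $\ell^1$. The remaining frequencies lie in the windows

$$[kn_j-M,\ kn_j+M],\qquad1\le k\le M .$$

These windows are positive, disjoint, and ordered lexicographically by $(j,k)$. It follows that $\hat W(0)=1+O(JM^{-8})$. Moreover, the coefficients of $F$ and $F^\circ$ differ by $O(M^{-5})$ in $\ell^1$.

A partial sum cuts at most one window. So for each $\ell$ there are $j$ and $k$ such that, uniformly on the circle,

$$f_\ell=p_0+p_1+p_2+O(M^{-5}),\qquad p_0=\sum_{i<j}g_i,\qquad p_1=\chi_j(\vartheta)\psi_k(n_j\vartheta).$$

Here $\psi_k$ is the partial sum of $\psi$ through degree $k$. The term $p_2$ is $\hat\phi(k+1)e^{\mathrm i(k+1)n_j\vartheta}$ times a possibly empty part of the truncated series of $\chi_j$.

Each of the three terms is bounded by $M$, and $p_0$ and $p_1$ have disjoint supports. Equation 7 gives

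$$\mathrm{err}_\ell\le\int\frac{|p_0|^2}{|F^\circ|^2}+2\Big|\int\frac{p_0\bar p_2}{|F^\circ|^2}\Big|+2\int\frac{|p_1|^2}{|F^\circ|^2}+2\int\frac{|p_2|^2}{|F^\circ|^2}+O(M^{-3}).$$

We bound the four integrals in order.

1. Where $p_0\ne0$, we have $F^\circ=1+p_0$. The first integral is therefore at most $\sum_{i<j}\alpha_i$.
2. The second integral vanishes for $j=1$. Otherwise, $p_0/|F^\circ|^2=p_0/|1+p_0|^2$ has derivative at most $CM^2n_{j-1}$. The function $p_2$ has $L^2$ norm at most one, and its frequencies exceed $n_j/2$. By Parseval, the integral is $O(M^2n_{j-1}/n_j)=O(M^{-3})$.
3. Where $\chi_j=1$, the third integrand is $|\psi_k/(1+\psi)|^2$ evaluated at $n_j\vartheta$. This periodic function has mean at most $4$, by Equation 7 applied to the density $\phi$. The rest of $I_j$ contributes at most $C\varepsilon^{-2}\varepsilon^5$. The integral is thus at most $4(\alpha_j+2/n_j)+C\varepsilon^3$.
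4. The fourth integral is at most $4\int\chi_j^2\le4\alpha_j$.

The total is at most $\sum_{i<j}\alpha_i+16\alpha_j+C\varepsilon^3$, which equals $q+C\varepsilon^3$ by Equation 14. ∎

### E.3 From a Density to Oscillators

We have $\log n_J\le C\log^2(1/\varepsilon)$. Choose $c_0$ so that $n_J\le N^{1/10}$.

Let $N'=\lceil(1+\varepsilon)N\rceil$. Place masses proportional to $W$ at the $N'$ equally spaced angles $2\pi k/N'$. This measure is symmetric. Each pair of opposite angles is one oscillator, and the angles $0$ and $\pi$ cost at most two extra dimensions. We obtain a unit-clock code with

$$d\le(1-E+4\varepsilon)N'+O(n_J)\le(1-E)N+6\varepsilon N .$$

With masses $W/N'$, the $k$th Fourier coefficient of the sampled measure is $\sum_{t\in\mathbb Z}\hat W(k+tN')$. For $0\le k<N$, Equation 15 bounds its difference from $\hat W(k)$ by

$$\sum_{|i|\ge\varepsilon N}|\hat W(i)|\le2JM^2n_J^{10}(\varepsilon N)^{-10}\le N^{-8}.$$

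After normalization, sampling therefore changes $G$ and $T$ by $O(N^{-7})$ in operator norm. Both inverses of $T$ have norm at most two, and $\|G\|\le N$. So $R$ changes by $O(N^{-6})$.

By Lemma 7, every error is at most $E-\varepsilon+C\varepsilon^3+O(N^{-6})$, which is below $E$ for large $N$. Hence $h_{\rm unit}\le6Ne^{-c_0\sqrt{\log N}}$, and the upper bound holds with $c=c_0/2$. ∎
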